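\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\ce}{c_{\mathsf{e}}}
\newcommand{\cd}{c_{\mathsf{d}}}
\newcommand{\Cs}{C_{\mathsf{d}}^{\star}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\LL}{\mathcal{L}_{\mu}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Where the Finite-Letter Formulas for the\\ Mismatched Distortion-Rate Function Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Treust and Tomala stated that the mismatched distortion-rate function is the convexification of Lapidoth's single-letter bound. We study this formula and all its $k$-letter extensions, for sources with at least three symbols. For deterministic decoders, an explicit residual set of encoder costs and almost every decoder cost, we determine the rates at which they hold. Whatever $k$, the formula is exact if and only if the rate is zero or at least the entropy of the best implementable rule. The residual set has measure zero, but for each $k$ the failure extends to a dense open set of costs and intermediate rates. For binary outputs, we show that stochastic decoding does not change the single-letter formula, so the characterization with $k=1$ also holds for stochastic decoders. For stochastic decoders with arbitrary outputs and arbitrary $k$, we obtain partial results, which cover small mismatch around the Hamming cost. Our codes round prices so that the encoder faces ties, and these ties are resolved in favor of the decoder.
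\end{abstract}

\section{Introduction}

In Lapidoth's mismatched distortion-rate problem \cite{Lap97}, a codebook is designed for one cost function, while the encoder picks the codeword that minimizes another. This is a game in which the decoder commits first. When the rate is unlimited, it is the mechanism design problem of Jackson and Sonnenschein \cite{JS07}, where quotas on the reports play the role of prices.

Lapidoth obtained a single-letter upper bound by random coding. He proved that its $k$-letter extensions converge to the optimum, and he showed with two parallel binary sources that independent codewords can be suboptimal. Kanabar and Scarlett \cite{KS24} analyzed superposition and parallel ensembles, and gave a ternary example of improvement for a fixed codeword distribution. They also observed that tie-breaking can matter. In channel coding, a counter-example to a single-letter converse appears in \cite{SSMG15}. These separations concern particular instances. They leave open whether the single-letter bound, or some finite-letter extension, is exact for typical costs.

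After the converse bound of \cite{LT24}, Le Treust and Tomala stated in \cite[Theorem~1]{LT25} that the convexified single-letter bound, with stochastic decoding, is always exact. Their converse has a gap. The strategy $\widetilde\sigma$ in the proof of \cite[Lemma~2]{LT25} need not sum to one, because a new coupling of $U_t$ and $(M,U^{t-1})$ can make $U_t$ depend on $U^{t-1}$.

In this paper, we replace that statement by a necessary and sufficient condition, for costs that are generic in the sense of Baire. For deterministic decoders, which is the model of \cite{KS24}, every $k$-letter formula is strictly suboptimal at every rate between zero and an explicit threshold, and is exact from the threshold on. Thus Lapidoth's limit is attained at no finite $k$ in that range. For stochastic decoders and binary outputs, the same holds for the formula of \cite{LT25}. In the other stochastic cases we prove a necessary condition and a failure result for small mismatch, but no full characterization. We do not give a formula for the optimum below the threshold.

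The main tool is a new code. Lapidoth's bound can be achieved by a menu of codewords with random prices, at a loss of order $\ln N$ over $N$ blocks. When the encoder cost is close enough to a lattice, rounding the prices creates ties between the best codewords. Resolving these ties well saves order $\sqrt N$, which exceeds the loss.

\section{System Model}

The source is i.i.d.\ with a distribution $\mc P_U$ of full support on a finite set $\mc U$, with $|\mc U|\geq3$. The output set $\mc V$ is finite. The costs $\ce,\cd:\mc U\times\mc V\to\mathbb R$ are extended linearly in the second argument and additively to blocks. We write $\|\cdot\|$ for the maximum norm, and we measure rates in nats.

\begin{definition}
Let $\mc X=\mc V$ for \emph{deterministic} decoders and $\mc X=\Delta(\mc V)$ for \emph{stochastic} decoders. A decoder $\tau$ maps $2^{\lfloor n\R/\ln2\rfloor}$ messages to $\mc X^n$. An encoder $\sigma$ draws a message $M$ given $U^n$, and it is a best response if it minimizes $\E[\ce(U^n,\tau(M))]$. The mismatched distortion-rate function is
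\begin{align}
\Cs(\R)=\inf_{n}\,\inf_\tau\,\max_{\sigma\text{ best response}}\frac1n\E\big[\cd(U^n,\tau(M))\big].
\end{align}
\end{definition}

The stochastic case is the model of \cite{LT25}, since costs depend only on the marginals of the output. In both cases $\Cs$ is nonincreasing, and it is convex because decoders can be concatenated.

\begin{definition}
A \emph{$k$-law} $Q$ is a joint distribution of $U^k\sim\mc P_U^{\otimes k}$ and a finite variable $W$, together with words $x_w\in\mc X^k$. We write $q$ for the distribution of $W$ and $I(Q)=I(U^k;W)$. Among the $k$-laws with given $(q,x)$ and $I(Q)\leq k\R$, let $\mathbb P(q,x,\R)$ be the set of those that minimize $\E[\ce(U^k,x_W)]$. With $|\mc W|\leq|\mc U|^k+3$, we set
\begin{align}
C_k(\R)&=\inf_{q,x}\;\max_{Q\in\mathbb P(q,x,\R)}\frac1k\E\big[\cd(U^k,x_W)\big],\\
\Cb_k(\R)&=\inf\big\{\alpha C_k(\R_1)+(1-\alpha)C_k(\R_2):\ \alpha\in[0,1],\ \alpha\R_1+(1-\alpha)\R_2\leq\R\big\}.
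\end{align}
A \emph{transport law} is a $k$-law that minimizes $\E[\ce(U^k,x_W)]$ for its own $(q,x)$ with no information constraint.
\end{definition}

The statement of \cite[Theorem~1]{LT25} is $\Cs=\Cb_1$ for stochastic decoders. Our results also hold with any larger fixed bound on $|\mc W|$.

\begin{definition}
The cost $\cd$ is \emph{aligned} with $\ce$ if there are $\kappa>0$ and $v\neq v'$ such that $(\cd-\kappa\ce)(\cdot,v)-(\cd-\kappa\ce)(\cdot,v')$ is constant on $\mc U$. It is \emph{weakly aligned} if there are $\kappa>0$ and $x,x'\in\Delta(\mc V)$ such that $(\cd-\kappa\ce)(\cdot,x-x')$ is constant and $\ce(\cdot,x-x')$ is not.

As in \cite{Roc87}, a rule $g:\mc U\to\mc V$ is \emph{implementable} if there are prices $(p_v)$ such that $g(u)$ minimizes $\ce(u,v)+p_v$ for all $u$. It is a \emph{best} implementable rule if it minimizes $\E[\cd(U,g(U))]$ among such rules.
\end{definition}

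Given $\ce$, every $\cd$ outside finitely many hyperplanes is not aligned and has a unique best implementable rule.

\begin{definition}
Let $\mc G$ be the set of encoder costs $\ce$ with the following two properties.\\
(G1) The numbers $\ce(u,v)$ are linearly independent over $\mathbb Q$.\\
(G2) For every matrix $\Gamma_0$ and every integer $j\geq1$, we can write $\ce=c_0+\theta\Gamma$, where $\|\Gamma-\Gamma_0\|<1/j$, the matrix $Dc_0$ has integer entries for some integer $D>j$, and $0<\theta<D^{-j}$.
\end{definition}

It suffices to check (G2) for rational $\Gamma_0$, and each pair $(\Gamma_0,j)$ defines a dense open set. Hence $\mc G$ is a dense $G_\delta$ set. This is the classical construction of the Liouville numbers \cite{Oxt80}, and like them $\mc G$ has measure zero.

\begin{theorem}\label{th:det}
Consider deterministic decoders. Let $\ce\in\mc G$, and suppose that $\cd$ is not aligned with $\ce$ and has a unique best implementable rule $g$. For every $k\geq1$,
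\begin{align}
\Cs(\R)&=\Cb_k(\R)&&\text{if }\R=0\text{ or }\R\geq H(g(U)),\label{eq:equal}\\
\Cs(\R)&<\Cb_k(\R)&&\text{if }0<\R<H(g(U)).\label{eq:strict}
\end{align}
For each $k$, the inequality \eqref{eq:strict} persists in a neighborhood of the triple $(\ce,\cd,\R)$.
\end{theorem}

So for each $k$, the triples with $0<\R<H(g(U))$ at which the formula holds form a nowhere dense set.

\begin{theorem}\label{th:bin}
Consider stochastic decoders and $|\mc V|=2$. For all costs, $\Cb_1$ is unchanged if we impose $\mc W=\mc V$ and $x_w=w$. Moreover, Theorem~\ref{th:det} with $k=1$ holds for these decoders.
\end{theorem}

We say that $\ce$ is \emph{rational of full rank} if its entries are rational, the vectors $\ce(\cdot,v)-\ce(\cdot,v')$ with $v\neq v'$ are nonconstant, and together with the constants they span $\mathbb R^{\mc U}$. The Hamming cost is an example.

\begin{theorem}\label{th:sto}
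Consider stochastic decoders. Let $\ce$ belong to $\mc G$ or be rational of full rank, and fix $k\geq1$ and $\R>0$.\\
1. Suppose that $\cd$ is not weakly aligned with $\ce$ and that $\Cs(\R)>\inf\Cs$. Then $\Cs(\R)<\Cb_k(\R)$, unless some time-sharing of two transport laws has decoder cost $k\Cb_k(\R)$ and information $k\R$.\\
2. Let $D_{\mathsf e}$ be Shannon's distortion-rate function for $\ce$, and suppose that $D_{\mathsf e}(\R)>\inf D_{\mathsf e}$. There is $\varepsilon>0$ such that $\Cs(\R)<\Cb_k(\R)$ for every non-aligned $\cd$ with $\|\cd-\ce\|<\varepsilon$.
\end{theorem}

For instance, let $U$ be uniform on $\mc U=\mc V=\mathbb Z/3\mathbb Z$, let $\ce$ be the Hamming cost, and let $\cd=\ce+\varepsilon\mathbf 1\{v=u+1\}$. For each $k$ and each $\R\in(0,\ln3)$, the $k$-letter formula fails for all small $\varepsilon\neq0$.

\section{Proof of Theorem~\ref{th:det}}

\subsection{Menus and logit laws}

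A \emph{menu} of length $n$ is a finite family of words $x_m\in\mc X^n$ and prices $p_m$, such that $m\mapsto\ce(u^n,x_m)+p_m$ has a unique minimizer $M(u^n)$ for every $u^n$. For $\mu\geq0$, we set
\begin{align}
G(\mu)&=\inf_{\text{menus}}\frac1n\Big(\E[\cd(U^n,x_M)]+\mu H(M)\Big),&
\LL(Q)&=\E[\cd(U^k,x_W)]+\mu I(Q).
\end{align}
A menu induces the same choices for all nearby encoder costs. Hence $G$ is upper semicontinuous in $(\ce,\cd,\mu)$.

For $k$-laws, we abbreviate $u^k$ to $u$ and we discard the letters with $q_w=0$. A $k$-law is \emph{logit} if, for some $\beta\geq0$ and weights $r_w>0$,
\begin{align}
Q(w|u)=r_w\,e^{-\beta\ce(u,x_w)}/Z(u).
\end{align}
For such a law we define
\begin{align}
\ell(u,w)&=\ln\frac{Q(w|u)}{q_w}=\ln\frac{r_w}{q_w}-\beta\ce(u,x_w)-\ln Z(u),&
\lambda(u,w)&=\cd(u,x_w)+\mu\ell(u,w),\label{eq:ell}
\end{align}
so that $\LL(Q)=\E[\lambda]$. Let $\mc K$ be the closure of the set of logit $k$-laws with $|\mc W|\leq|\mc U|^k+3$. It is compact. The first four lemmas hold for both kinds of decoders.

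\begin{lemma}\label{lem:menu}
For all $\mu\geq0$, we have $\inf_\R\{\Cs(\R)+\mu\R\}\leq G(\mu)$.
\end{lemma}

\begin{lemma}\label{lem:logit}
Every logit $k$-law, and hence every $Q\in\mc K$, satisfies $kG(\mu)\leq\LL(Q)$.
\end{lemma}

\begin{lemma}\label{lem:red}
1. Each set $\mathbb P(q,x,\R)$ meets $\mc K$.\\
2. A limit of logit laws, for encoder costs that converge to $\ce$, is a logit law or a transport law for $\ce$.\\
3. Let $\R>0$ and let $-\mu$ be a subgradient of $\Cs$ at $\R$. Then $\Cs(\R)\leq\Cb_k(\R)$. If equality holds and $\mu>0$, some time-sharing of at most two laws of $\mc K$ has decoder cost $k\Cb_k(\R)$ and information $k\R$, and each of these laws satisfies
\begin{align}
\LL(Q)=kG(\mu)=k\big(\Cs(\R)+\mu\R\big).\label{eq:opt}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:key}
Let $\ce\in\mc G$, or let $\ce$ be rational of full rank and the decoders be stochastic. Let $\mu>0$, and let $Q$ be a logit $k$-law with $I(Q)>0$ and $\LL(Q)=kG(\mu)$. Then $\lambda(u,w)$ does not depend on $w$. In particular,
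\begin{align}
(\cd-\mu\beta\ce)(\cdot\,,x_{w,t}-x_{w',t})\ \text{ is constant on $\mc U$, for all $w,w'$ and $t\leq k$.}\label{eq:align}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:transport}
Assume (G1) and $\mu>0$. If $Q$ is a transport law with deterministic words and $I(Q)>0$, then some logit law $Q'$ with deterministic words has $\LL(Q')<\LL(Q)$.
\end{lemma}

We first derive the theorem. The lemmas are proved in Sections~\ref{sec:first}--\ref{sec:last}.

\subsection{The two regimes}\label{sec:regimes}

Fix a decoder and a deterministic best response. If we fix all source symbols except $u_t$, the map from $u_t$ to the $t$-th output is an implementable rule. Indeed, the price of $v$ is the least cost of the other coordinates among codewords with $t$-th symbol $v$, or a large number if there is none. The time-average of the distributions of $(U_t,V_t)$ therefore belongs to the convex hull $\mc M$ of the distributions induced by implementable rules. Its mutual information is at most $\R$, by Shannon's converse. Hence
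\begin{align}
\Cs(\R)\geq\min\big\{\E_Q[\cd(U,V)]:\ Q\in\mc M,\ I_Q(U;V)\leq\R\big\}.\label{eq:conv}
\end{align}
The right side is at least $C_\infty=\E[\cd(U,g(U))]$. Since $g$ is unique, it is strictly larger when $\R<H(g(U))$.

The rule $g$ is induced by a menu. To see this, take prices that implement it, and draw an arc from $g(u)$ to $v\neq g(u)$ whenever $u$ is indifferent between them. A directed cycle would contradict (G1). A small price perturbation that increases along the arcs then removes all ties.

It follows that $W=(g(U_1),\ldots,g(U_k))$ is the only coupling with these marginals that minimizes the encoder cost. Thus $\Cb_k(\R)\leq C_\infty$ for $\R\geq H(g(U))$. With \eqref{eq:conv} and Lemma~\ref{lem:red}, this gives \eqref{eq:equal} at these rates. At $\R=0$, both sides equal $\min_v\E[\cd(U,v)]$.

Now let $0<\R<H(g(U))$. Suppose that the formula holds along a sequence $(\ce^j,\cd^j,\R_j)\to(\ce,\cd,\R)$, possibly constant. Let $C^j$ and $G^j$ be the corresponding functions $\Cs$ and $G$, and let $-\mu_j$ be a subgradient of $C^j$ at $\R_j$. The sequence $\mu_j$ is bounded, since $\mu_j\R_j\leq2\|\cd^j\|$.

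For large $j$, every rule that is implementable for $\ce^j$ is implementable for $\ce$, as prices can be taken bounded. So \eqref{eq:conv} gives $\liminf C^j(\R_j)>C_\infty$. On the other hand, Lemma~\ref{lem:menu} and the menu that induces $g$ give
\begin{align}
C^j(\R_j)\leq G^j(\mu_j)\leq C_\infty+\mu_jH(g(U))+o(1).
\end{align}
Along a subsequence, we therefore have $\mu_j\to\mu>0$.

Lemma~\ref{lem:red} provides laws $Q^j$ that satisfy \eqref{eq:opt} and $I(Q^j)\geq k\R_j$. A limit point $Q$ is a logit law or a transport law, with $I(Q)>0$. Upper semicontinuity gives $\LL(Q)\leq kG(\mu)$. By Lemmas~\ref{lem:logit} and \ref{lem:transport}, $Q$ is not a transport law. It is thus a logit law with $\beta>0$, at least two distinct words, and $\LL(Q)=kG(\mu)$. By \eqref{eq:align}, $\cd$ is aligned with $\ce$, a contradiction. This proves \eqref{eq:strict} and its persistence.\done

\subsection{Proof of Lemma~\ref{lem:menu}}\label{sec:first}

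We replace prices by quotas, following \cite{JS07}. Apply a menu to $N$ source blocks, and let $M^N$ be the choices. The codewords are all the sequences of $N$ items with a fixed type, which tends to the distribution of $M$. There are at most $e^{NH(M)+o(N)}$ of them. They all have the same total price, so the encoder ranks them by priced cost.

The Hamming distance $d$ from $M^N$ to the codebook satisfies $\E[d]=o(N)$. Each departure from $M^N$ raises the priced cost by an amount in a fixed interval $[a,a']$ with $a>0$. Every best codeword is therefore within distance $da'/a$ of $M^N$. The decoder cost per block tends to $\E[\cd(U^n,x_M)]$, uniformly over best responses.\done

\subsection{Proof of Lemma~\ref{lem:logit}}\label{sec:pfr}

We read the Poisson functional representation of Li and El Gamal \cite{LE18} as a random menu. By continuity, we may assume $\beta>0$. Take $N$ independent copies of $Q$. For sequences $\mathbf u$ and $\mathbf w$ of $N$ blocks, we extend $q,r,Z$ by products, and we extend $\ell,\lambda$ and the costs by sums.

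Let $T_1<T_2<\cdots$ be a Poisson process of rate one, with i.i.d.\ marks $\mathbf W_i\sim q$. Let $T(\mathbf w)$ be the first arrival with mark $\mathbf w$. We offer each word $x_{\mathbf w}$ at the price $p_{\mathbf w}=\beta^{-1}\ln\big(T(\mathbf w)q_{\mathbf w}/r_{\mathbf w}\big)$. By \eqref{eq:ell},
\begin{align}
\ce(\mathbf u,x_{\mathbf w})+p_{\mathbf w}=\beta^{-1}\ln\big(T(\mathbf w)e^{-\ell(\mathbf u,\mathbf w)}\big)-\beta^{-1}\ln Z(\mathbf u).\label{eq:score}
\end{align}
Given $\mathbf u$, the mapping theorem shows that the points $T_ie^{-\ell(\mathbf u,\mathbf W_i)}$ form a Poisson process $S_1<S_2<\cdots$ of rate one. Its marks $\mathbf W_{(1)},\mathbf W_{(2)},\ldots$ are i.i.d.\ with distribution $Q(\cdot|\mathbf u)$, and they are independent of the points. Almost surely, we obtain a menu whose choice is $\mathbf W_{(1)}$.

We bound the entropy in a form that will be used again. Let $J$ be any random index with $T_Je^{-\ell(\mathbf U,\mathbf W_J)}\leq eS_1$. Then
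\begin{align}
\ln J\leq\ell(\mathbf U,\mathbf W_J)+1+\ln S_1+\ln\sup_i(i/T_i).
\end{align}
The last term is integrable, since $\Pr(T_i\leq is)\leq(is)^i/i!\leq(es)^i$. Comparison with a distribution proportional to $i^{-1-1/\E[\ln J]}$ gives $H(J)\leq\E[\ln J]+\ln(1+\E[\ln J])+1$. If $|\ell|\leq K$ on one block, we obtain, with a universal constant $b$,
\begin{align}
\E[\cd(\mathbf U,x_{\mathbf W_J})]+\mu H(J)\leq\E[\lambda(\mathbf U,\mathbf W_J)]+\mu\big(\ln(1+KN)+b\big).\label{eq:pfr}
\end{align}
Take for $J$ the index of the choice. Given the menu, the choice is a function of $J$. Averaging over menus shows that the left side of \eqref{eq:pfr} is at least $NkG(\mu)$. Since $\E[\lambda(\mathbf U,\mathbf W_{(1)})]=N\LL(Q)$, we conclude by letting $N\to\infty$.\done

\subsection{Proof of Lemma~\ref{lem:red}}

1. Given $(q,x)$, let $Q_\beta$ be the coupling that minimizes the strictly convex function $\beta\E[\ce]+I$. It has full support, it is logit by the Lagrange conditions, and it is continuous in $\beta$, with $I(Q_0)=0$. If $I(Q_\beta)=k\R$ for some $\beta$, then $Q_\beta\in\mathbb P(q,x,\R)$. Otherwise $I(Q_\beta)<k\R$ for all $\beta$. A limit point as $\beta\to\infty$ is then a transport law that satisfies the information constraint, so it belongs to $\mathbb P(q,x,\R)$.

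2. If $\beta$ is bounded along a subsequence, we pass to the limit in $\beta$ and in the normalized weights. Otherwise, we use that a logit law minimizes $\beta\E[\ce]+I$ for its marginals. Its encoder cost is thus within $k\ln|\mc U|/\beta$ of the optimal transport cost, which is continuous in the costs and the marginals.

3. By part 1 and compactness, some time-sharing of two laws of $\mc K$ has decoder cost at most $k\Cb_k(\R)$ and information at most $k\R$. By Lemmas~\ref{lem:menu} and \ref{lem:logit}, both laws satisfy $\LL(Q)\geq kG(\mu)\geq k(\Cs(\R)+\mu\R)$. Averaging gives $\Cb_k(\R)\geq\Cs(\R)$. If equality holds and $\mu>0$, all these inequalities are tight for the laws with positive weight.\done

\subsection{Proof of Lemma~\ref{lem:key}}

\subsubsection{Rounded prices}
For a logit law, let $W,W'$ be conditionally i.i.d.\ given $U^k$, and set
\begin{align}
\omega(Q)=\E\big|\lambda(U^k,W)-\lambda(U^k,W')\big|.
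\end{align}

\begin{lemma}\label{lem:tie}
Let $Q$ be a logit $k$-law for a cost $c_0$, with $\beta>0$. Suppose that all $c_0(u,x_w)$ are multiples of $1/A$, where $A\geq\beta$. Let $\|\Gamma-\cd\|\leq\delta$, and let $K$ bound $|\ell|$ and $|\Gamma+\mu\ell|$. If $N\geq1$ is an integer and $0<2\theta KNA<1$, then the function $G$ of the encoder cost $c_0+\theta\Gamma$ satisfies
\begin{align}
kG(\mu)\leq\LL(Q)-\frac{\beta}{A\sqrt N}\Big(\frac{\omega(Q)}{12}-5k\delta\Big)+\mu\,\frac{\ln(1+KN)+b}{N}.\label{eq:tie}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take the prices of Section~\ref{sec:pfr} for $c_0$. Draw one independent variable $\xi$, uniform on $[0,1]$, and set $\bar p_{\mathbf w}=\lfloor Ap_{\mathbf w}+\xi\rfloor/A$. We charge
\begin{align}
(1+\theta\mu\beta)\,\bar p_{\mathbf w}+\theta\mu\ln(r_{\mathbf w}/q_{\mathbf w}).
\end{align}
Up to a function of $\mathbf u$, the priced cost of the encoder $c_0+\theta\Gamma$ is
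\begin{align}
(1+\theta\mu\beta)\big(c_0(\mathbf u,x_{\mathbf w})+\bar p_{\mathbf w}\big)+\theta\lambda'(\mathbf u,\mathbf w),\qquad\text{where }\lambda'=\Gamma+\mu\ell.
\end{align}
Distinct values of the first term differ by at least $1/A$, while the second term varies by at most $2\theta KN<1/A$. So the encoder first minimizes $c_0+\bar p$, and then minimizes $\lambda'$ among the ties. A tiny perturbation of the prices removes any remaining tie.

Let $\epsilon=\beta/A\leq1$. By \eqref{eq:score}, the tied words are the marks of the points $S_i$ that minimize
\begin{align}
\big\lfloor\epsilon^{-1}\ln S_i-\epsilon^{-1}\ln Z(\mathbf u)+\xi\big\rfloor.
\end{align}
Let $E_i$ be the event that $S_i$ is tied with $S_1$. Because $\xi$ is uniform, these events are independent of $(\mathbf U,\mathbf W_{(1)},\mathbf W_{(2)},\ldots)$. The variable $\ln(S_2/S_1)$ is exponential with mean one, and $E_i$ implies $S_i\leq e^\epsilon S_1$. Hence
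\begin{align}
\Pr(E_2)=\int_0^1(1-s)\epsilon e^{-\epsilon s}ds\geq\frac\epsilon3,\qquad\sum_{i\geq2}\Pr(E_i)\leq e^\epsilon-1\leq2\epsilon.\label{eq:prob}
\end{align}

Let $J$ be the index of the first arrival of the chosen word. Write $\lambda_i=\lambda(\mathbf U,\mathbf W_{(i)})$, and define $\lambda'_i$ likewise. The choice rule gives
\begin{align}
\lambda(\mathbf U,\mathbf W_J)\leq\lambda_1-\mathbf 1_{E_2}(\lambda'_1-\lambda'_2)^++\sum_{i\geq2}\mathbf 1_{E_i}\big|(\lambda_i-\lambda'_i)-(\lambda_1-\lambda'_1)\big|.\label{eq:choice}
\end{align}
The variable $\lambda'_1-\lambda'_2$ is a sum of $N$ symmetric i.i.d.\ terms $X_t$, with $\E|X_t|\geq\omega(Q)-2k\delta$. The inequalities of Khintchine and Cauchy--Schwarz give
\begin{align}
\E(\lambda'_1-\lambda'_2)^+\geq\frac1{2\sqrt3}\,\E\Big(\sum_tX_t^2\Big)^{1/2}\geq\frac{\sqrt N}4\,\E|X_1|.
\end{align}
Each absolute value in \eqref{eq:choice} has mean at most $2k\delta\sqrt N$, because it contains a sum of $N$ centered i.i.d.\ terms bounded by $2k\delta$. With \eqref{eq:prob}, we obtain
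\begin{align}
\E[\lambda(\mathbf U,\mathbf W_J)]\leq N\LL(Q)-\epsilon\sqrt N\big(\omega(Q)/12-5k\delta\big).
\end{align}
The point of index $J$ is tied with $S_1$, so \eqref{eq:pfr} applies and yields \eqref{eq:tie}.
\end{IEEEproof}

\subsubsection{Rational approximation}
Let $Q$ be as in Lemma~\ref{lem:key}, so that $\beta>0$, and suppose that $\omega(Q)>0$. Assume first that $\ce\in\mc G$. We apply (G2) with $\Gamma_0=\cd$ and let $j\to\infty$. The constants below do not depend on $j$.

View the family $x=(x_w)$ as a vector with $d$ real entries. By Dirichlet's simultaneous approximation theorem, there are an integer $1\leq B\leq D^{2d}$ and a vector $x'$ with entries in $\mathbb Z/B$, such that $\|x'-x\|\leq1/(BD^2)$. For large $D$, the vector $x'$ consists of probability distributions with the same supports as those of $x$. In particular $x'=x$ for deterministic words. Let $A=BD\leq D^{2d+1}$, and let $Q'$ be the logit law for $c_0$ with parameters $(r,\beta,x')$.

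By Lemma~\ref{lem:logit}, $Q$ minimizes $\LL$ among the logit laws for $\ce$. The function $\LL$ is smooth in the words and in the encoder cost, and its derivative in $x$ vanishes along the directions that preserve supports. Therefore, for large $j$,
\begin{align}
\LL(Q')\leq\LL(Q)+O\big(B^{-2}D^{-4}+\theta\big)=\LL(Q)+O\big(A^{-2}D^{-2}\big).
\end{align}
Moreover $\omega(Q')\to\omega(Q)$, and $K$ stays bounded. We apply Lemma~\ref{lem:tie} to $Q'$, with $\delta=1/j$ and $N=A^2D$. Its hypotheses hold for large $j$, because $\theta<D^{-j}$. We obtain
\begin{align}
kG(\mu)\leq\LL(Q)-\frac1{A^2}\Big(\frac{\beta\,\omega(Q)}{24\sqrt D}-O\Big(\frac{\ln D}D\Big)\Big)<\LL(Q),\label{eq:gain}
\end{align}
which is a contradiction.

\subsubsection{Rational costs of full rank}
In this case the decoder creates the perturbation itself. By the rank assumption, there are zero-sum vectors $z_v$ such that $\ce(\cdot,z_v)-\cd(\cdot,v)$ is constant. Let $\nu$ be uniform on $\mc V$, and take $\gamma>0$ such that all $\nu+\gamma z_v$ belong to $\Delta(\mc V)$. In any menu, replace each output distribution $x$ by
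\begin{align}
(1-\eta)x+\eta\sum_vx(v)(\nu+\gamma z_v).
\end{align}
The encoder cost becomes $(1-\eta)(\ce+\theta\cd)$ with $\theta=\eta\gamma/(1-\eta)$, up to a function of $u$ and a function of $x$ that prices can cancel. The decoder cost changes by $O(\theta)$ per symbol. So the function $G$ of $\ce$ exceeds that of $\ce+\theta\cd$ by at most $O(\theta)$. We repeat the previous step with $c_0=\ce$, $\Gamma=\cd$, a large common denominator $D$ of the entries of $\ce$, and $\theta\to0$. This gives \eqref{eq:gain} again.

In both cases $\omega(Q)=0$. Since $Q$ has full support, $\lambda$ does not depend on $w$. By \eqref{eq:ell}, the sum $\sum_t(\cd-\mu\beta\ce)(u_t,x_{w,t}-x_{w',t})$ does not depend on $u^k$. Each of its terms is then constant, which is \eqref{eq:align}.\done

\subsection{Proof of Lemma~\ref{lem:transport}}\label{sec:last}

Merging the letters that have the same word yields a transport law and does not increase $\LL$. If only one word remains, this law is logit and has zero information, and we are done. Otherwise, linear programming duality provides functions $a,a'$ such that
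\begin{align}
s(u,w)=\ce(u,x_w)-a(u)-a'(w)\geq0,
\end{align}
with equality on the support. Let $\mc T=\{s=0\}$. By (G1), the costs of two distinct words do not differ by a constant. So $\mc T$ is a proper subset of $\mc U^k\times\mc W$.

Again by (G1), there is a $\mathbb Q$-linear map $\varphi:\mathbb R\to\mathbb R$ with $\varphi(\ce(u,v))=\cd(u,v)$ for all symbols $u,v$. On $\mc T$, we thus have $\cd(u,x_w)=\varphi(a(u))+\varphi(a'(w))$. Consider the logit laws
\begin{align}
Q_\beta(w|u)\propto q_w\exp\big(-\varphi(a'(w))/\mu-\beta s(u,w)\big).
\end{align}
Their limit $Q_\infty$ has support $\mc T$, where $Q_\infty(w|u)$ is proportional to $q_we^{-\cd(u,x_w)/\mu}$. Among the laws supported on $\mc T$, it minimizes $\E[\cd]+\mu\E[\mathrm{KL}(Q(\cdot|U^k)\|q)]$. This functional dominates $\LL$ and equals it at $Q$. Hence $\LL(Q_\infty)\leq\LL(Q)$, as in a step of Blahut's algorithm \cite{Bla72}.

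Let $\delta>0$ be the mass of $Q_\beta$ outside $\mc T$, which tends to zero. The entries in $\mc T$ and the marginal of $W$ are within $O(\delta)$ of their positive limits. The entries outside $\mc T$ add at least $\delta\ln(1/\delta)$ to $H(U^k,W)$. For large $\beta$, we get
\begin{align}
\LL(Q_\beta)\leq\LL(Q_\infty)+O(\delta)-\mu\delta\ln(1/\delta)<\LL(Q),
\end{align}
as required.\done

\section{Proof of Theorem~\ref{th:bin}}

\subsection{Reduction to deterministic outputs}

Let $\mc V=\{0,1\}$, and identify $x_w$ with the probability of output $1$.

\begin{lemma}\label{lem:split}
Let $Q$ be a logit $1$-law whose outputs $x_w$ belong to $(0,1)$ and are not all equal. There are logit laws $(Q_s)_{0<s<1}$ with $W=V$ such that $\int_0^1Q_s(1|u)\,ds=\E[x_W|U=u]$ for all $u$, and $\int_0^1I(Q_s)\,ds\leq I(Q)$.
\end{lemma}

Let $\Cb$ be the function $\Cb_1$ restricted to $W=V$, so that $\Cb\geq\Cb_1$, with equality at zero. Fix $\R>0$ and a subgradient $-\mu\leq0$ of the convex function $\Cb$ at $\R$. A logit law $Q$ is the only element of $\mathbb P(q,x,I(Q))$, since it is the unique minimizer of $\beta\E[\ce]+I$ for its marginals. So every logit law with $W=V$ satisfies $\LL(Q)\geq\Cb(\R)+\mu\R$. By Lemma~\ref{lem:split} and continuity, this inequality holds on all of $\mc K$. Part 1 of Lemma~\ref{lem:red} then gives $\Cb_1(\R)\geq\Cb(\R)$.

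The function $\Cb_1$ is thus the same for both kinds of decoders. Stochastic decoding can only lower $\Cs$, so \eqref{eq:strict} and its persistence carry over. The bound \eqref{eq:conv} also remains valid. Indeed, when the other symbols are fixed, the $t$-th output probability is nonincreasing in $\ce(u_t,1)-\ce(u_t,0)$, which is injective by (G1). It is therefore a mixture of threshold rules, and these are implementable. Now \eqref{eq:equal} follows as in Section~\ref{sec:regimes}.\done

\subsection{Proof of Lemma~\ref{lem:split}}

For $y\in\mathbb R^{\mc W}$, we define
\begin{align}
Z_y(z)=\sum_we^{y_w+zx_w},\qquad\Phi(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln|Z_y(i\phi)|\,d\phi.
\end{align}

\subsubsection{The function $\Phi$ is convex}
The function $h(\phi)=e^{-i\phi/2}Z_y(i\phi)$ has positive real part on $[-\pi,\pi]$. Its Toeplitz matrix $\mathsf T_n(h)$ has entries $\sum_we^{y_w}\sinc(j+x_w-\frac12-l)$ for $1\leq j,l\leq n$, where $\sinc t=\sin(\pi t)/(\pi t)$. Expanding by rows gives
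\begin{align}
\det\mathsf T_n(h)=\sum_{w_1,\ldots,w_n}e^{y_{w_1}+\cdots+y_{w_n}}\det\big[\sinc(t_j-l)\big]_{j,l},\qquad t_j=j+x_{w_j}-\tfrac12.
\end{align}
By Cauchy's determinant formula, the last determinant equals, up to a fixed sign,
\begin{align}
\prod_{j<l}(t_l-t_j)(l-j)\;\prod_j\frac{\sin\pi t_j}{\pi\prod_l(t_j-l)}.
\end{align}
It does not vanish on the box $|t_j-j|<\frac12$ and it equals one at the center, so it is positive. Hence $\ln\det\mathsf T_n(h)$ is convex in $y$.

Szeg\H{o}'s limit formula \cite{GS58} gives $\frac1n\ln\det\mathsf T_n(h)\to\Phi(y)$, so $\Phi$ is convex. We recall why the formula applies to this complex symbol. For bounded $f$, we have $\frac1n\operatorname{tr}\mathsf T_n(f)^m\to\frac1{2\pi}\int f^m$. This is clear for trigonometric polynomials. It extends by Fej\'er means, since $\mathsf T_n(f)$ has operator norm at most $\|f\|_\infty$ and squared Frobenius norm at most $\frac n{2\pi}\int|f|^2$. We take $f=1-h/a$, with $a$ so large that $\|f\|_\infty<1$, and we sum the series of $\ln(1-f)$.

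\subsubsection{A logistic identity}
The function $Z_y$ has no zero in the strip $|\mathrm{Im}\,z|\leq\pi$. Take the branch of $\ln Z_y$ that is real on the real axis, and let $F$ be a primitive. For real $t$,
\begin{align}
\Phi(y+tx)=\frac{F(t+i\pi)-F(t-i\pi)}{2\pi i},\qquad\eta_y(t):=\frac d{dt}\Phi(y+tx)=\frac1\pi\arg Z_y(t+i\pi).
\end{align}
Integrate $F(z)e^z/(1-e^z)^2$ along the boundary of the strip. The only pole is at zero, with residue $F'(0)$. If $L$ has the logistic density $e^t/(1+e^t)^2$, we obtain
\begin{align}
\ln\sum_we^{y_w}=\E\big[\Phi(y+Lx)\big].\label{eq:logistic}
\end{align}

The function $\eta_y$ is analytic and nondecreasing, with limits $x_-=\min x_w$ and $x_+=\max x_w$. It is therefore strictly increasing. For $s\in(x_-,x_+)$, we set $t_s(y)=\eta_y^{-1}(s)$ and
\begin{align}
f_s(y)=\Pr\big(L>t_s(y)\big)=1/\big(1+e^{t_s(y)}\big).
\end{align}
We set $f_s=1$ for $s\leq x_-$ and $f_s=0$ for $s\geq x_+$. Let $P_y(w)\propto e^{y_w}$. Differentiating \eqref{eq:logistic} in the direction $x$ gives
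\begin{align}
\sum_wP_y(w)x_w=\E[\eta_y(L)]=\int_0^1f_s(y)\,ds.\label{eq:mean}
\end{align}

\subsubsection{Contraction of divergence}
Fix $y,y'$, and let $S=\eta_y(L)$ and $L'=t_S(y')$. We have
\begin{align}
\mathrm{KL}(P_y\|P_{y'})&=\E\big[\Phi(y'+Lx)-\Phi(y+Lx)-\nabla\Phi(y+Lx)\cdot(y'-y)\big]\label{eq:k1}\\
&\geq\E\big[\Phi(y'+Lx)-\Phi(y'+L'x)-S(L-L')\big]\label{eq:k2}\\
&=\E\int_{x_-}^{x_+}\Big[\big(L-t_s(y')\big)^+-\big(L-t_s(y')\big)\mathbf 1\{L>t_s(y)\}\Big]ds\label{eq:k3}\\
&=\int_0^1\mathrm{KL}\big(\mathrm{Ber}(f_s(y))\,\big\|\,\mathrm{Ber}(f_s(y'))\big)\,ds.\label{eq:k4}
\end{align}
Equation \eqref{eq:k1} is the Bregman divergence of \eqref{eq:logistic}. Inequality \eqref{eq:k2} compares $\Phi(y'+L'x)$ with the tangent plane of $\Phi$ at $y+Lx$. The quantities under the expectations in \eqref{eq:k2} and \eqref{eq:k3} both equal $\int_S^{\eta_{y'}(L)}(L-t_s(y'))\,ds$. Equation \eqref{eq:k4} uses Tonelli's theorem and $\E(L-t)^+=\ln(1+e^{-t})$.

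Finally, let $a(u)=\beta(\ce(u,1)-\ce(u,0))$ and $y(u)=\ln r-a(u)x$, so that $Q(\cdot|u)=P_{y(u)}$. We define $Q_s(1|u)=f_s(y(u))$. Since $t_s(y(u))=t_s(\ln r)+a(u)$, each $Q_s$ is logit, possibly with a single letter. The first claim is \eqref{eq:mean}. For the second, apply \eqref{eq:k4} with $y'=\ln q$ and average over $u$. The left side becomes $I(Q)$, and the integrand becomes at least $I(Q_s)$.\done

\section{Proof of Theorem~\ref{th:sto}}

\subsection{The necessary condition}

Suppose that $\Cs(\R)=\Cb_k(\R)$. Since $\Cs(\R)>\inf\Cs$, every subgradient $-\mu$ at $\R$ is negative. Consider the laws given by part 3 of Lemma~\ref{lem:red}. If one of them were logit with positive information, some $\ce(\cdot,x_{w,t}-x_{w',t})$ would be nonconstant. Then \eqref{eq:align} would make $\cd$ weakly aligned. So each law is a transport law or has zero information. In the latter case we replace it by the single word $\E[x_W]$, which is a transport law with the same cost. This proves part 1.

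\subsection{Small mismatch}

Suppose that the formula holds at $\R$ for a sequence of non-aligned costs $\cd^j\to\ce$. The corresponding functions $\Cs$ are within $\|\cd^j-\ce\|$ of $D_{\mathsf e}$ at all rates. Along a subsequence, their subgradients $-\mu_j$ at $\R$ converge to a subgradient $-\mu<0$ of $D_{\mathsf e}$. Lemma~\ref{lem:red} provides laws $Q^j\in\mc K$ that satisfy \eqref{eq:opt} and $I(Q^j)\geq k\R$, and we may assume that $Q^j\to Q$.

The limit satisfies $\E[\ce]+\mu I(Q)=k(D_{\mathsf e}(\R)+\mu\R)$. By Shannon's converse, it minimizes $\E[\ce]+\mu I$ among all $k$-laws. Every such minimizer has the form
\begin{align}
Q(w|u)\propto q_we^{-\ce(u,x_w)/\mu},\label{eq:gibbs}
\end{align}
and each $x_w$ minimizes $x\mapsto\E[\ce(U^k,x)|W=w]$.

This last minimizer is unique, and hence deterministic. Otherwise, we could split $w$ into two letters with the same posterior and distinct deterministic words, without losing optimality. By \eqref{eq:gibbs}, the costs of these words would differ by a constant, which our assumptions on $\ce$ exclude.

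Since $I(Q)>0$, two letters $w,w'$ of positive probability have distinct words. For large $j$, the entries $Q^j(u,w)$ and $Q^j(u,w')$ are positive for all $u$, and $\ce(\cdot,x^j_w-x^j_{w'})$ is nonconstant. An exchange of mass then lowers the encoder cost, so $Q^j$ is not a transport law. It is thus logit, and by Lemma~\ref{lem:key} its function $\lambda$ does not depend on the letter.

When we vary the words of a logit law, the differential of $\LL$ is
\begin{align}
\sum_{u,w}\lambda(u,w)\,dQ(u,w)+\sum_{u,w}Q(u,w)\,\cd(u,dx_w).
\end{align}
At $Q^j$, the first sum vanishes because the source marginal is fixed. Since $Q^j$ minimizes $\mc L_{\mu_j}$ among logit laws, $x^j_w$ minimizes $x\mapsto\E_{Q^j}[\cd^j(U^k,x)|W=w]$. In the limit, this linear function has a unique minimizing vertex. Hence $x^j_w=x_w$ for large $j$, and likewise $x^j_{w'}=x_{w'}$. These words are deterministic and distinct, so \eqref{eq:align} shows that $\cd^j$ is aligned with $\ce$. This contradiction proves part 2.\done

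\end{document}
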